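# Sharp Minimax Risk for Nonparametric Functional Regression with Noisy Predictors and an Unknown Regular Design

Claude

*Autonomous unpublished manuscript*

**Abstract**—A scalar response is regressed on a random curve observed in Gaussian white noise of level $\nu$. The regression functional need not be additive, and the Fourier coefficients of the curve may be dependent, with an unknown distribution. We consider the class of designs whose coefficients have scales $j^{-\beta}$ with $\beta>1$, satisfy a one-sided regularity condition, and have joint tails no heavier than $\exp(-|x|^\gamma)$, where $1+1/(2\beta-1)<\gamma<2$. For functionals with Sobolev power at most $Q$ and $\alpha$ derivatives bounded by a constant $M\ge(2Q)^{1/2}$, the minimax MISE is $Q\nu^{2\alpha}(\ln n)^{-\alpha}(1+o(1))$. This is also the risk for one scalar predictor with a known design. It is attained by an estimator that uses only $\nu$ and $\beta$. The rate becomes slower if $\beta<1$, if $\gamma$ is close to one, or if the regularity condition is dropped.

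**Keywords:** adaptation, curse of dimensionality, functional data, measurement error, sharp minimax

## 1. INTRODUCTION

Let $Y$ be a scalar response and $\{X(t),0\le t\le1\}$ a random curve with Fourier coefficients $U=(U_1,U_2,\dots)\in\ell^2$. The curve is seen only through $\int_0^tX(s)ds+\nu B(t)$, where $B$ is a Brownian motion and $\nu>0$ is known. Equivalently, the data are $n$ independent copies of $(Z,Y)$, where

$$Z_j=U_j+\nu\eta_j,\qquad j=1,2,\dots,\tag{1}$$

and the $\eta_j$ are iid standard normal and independent of $(U,Y)$. We estimate $g(u):=\mathbb E\{Y|U=u\}$ under the mean integrated squared error (MISE) $\mathbb E\|\tilde g-g\|^2$. Here $\|\cdot\|$ is the norm of $L^2(\mu)$, and the design $\mu$ is the law of $U$.

For one scalar predictor and an $\alpha$-fold differentiable regression, Fan and Truong [7] found the rate $(\ln n)^{-\alpha}$. Efromovich [5] obtained the lower bound $Q\sigma^{2\alpha}(\ln n)^{-\alpha}$, where $Q$ is the Sobolev power and $\sigma$ is the standard deviation of the error. His matching upper bound concerns a known uniform design and a periodic regression. He then considered (1) with an additive regression $\sum_jg_j(X_j)$ in the scores $X_j:=j^\beta U_j$, and bounded the MISE of the $j$th component from below by

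$$Q(\nu j^\beta)^{2\alpha}(\ln n)^{-\alpha}(1+o(1)).\tag{2}$$

The growth of (2) in $j$ was interpreted as a new curse of dimensionality. This leaves open how accurately the whole functional can be estimated, and what is lost through interactions, dependent scores and ignorance of the design.

Related work does not answer this question. A fixed number of contaminated predictors is treated in [6] and, for additive models, in [9]. In the univariate procedure [3] the rate also depends on the smoothness of the design. For curves observed without error, minimax rates are studied in [12, 14], and [14] asks about sharp asymptotics. The density of the noisy curve is estimated in [4].

The closest infinite-dimensional result is due to Guha Niyogi and Dey [8]. They take independent uniform coefficients of geometrically decreasing width, Gaussian errors with values in $\ell^2$, and Hölder smoothness $\alpha<1$. Their squared pointwise and uniform errors have order $(\ln n)^{-\alpha/2}$, which is sharp for their estimator. Their setting and ours are not nested; in particular, white noise is not $\ell^2$-valued.

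We prove that, over the classes of light-tailed regular designs and smooth functionals defined in Section 2, the minimax MISE in (1) is

$$Q\nu^{2\alpha}(\ln n)^{-\alpha}(1+o(1)).\tag{3}$$

To our knowledge, neither the constant nor the rate was known for this model.

There are two obstacles. First, the constant requires fitting frequencies up to $J=(\ln n)^{1/2}/\nu$. Least squares then involves the Fourier transform of $\mu$ up to $2J$, which cannot be estimated. We minimize an estimable upper bound on the risk instead. Second, the bias must be bounded with the exact constant, for an unknown weight and in a growing dimension. This is done by a weighted Jackson inequality whose constants do not depend on the dimension.

Section 2 gives the lower bound and the estimator. Section 3 describes when the curse of dimensionality is absent and when it returns. Section 4 contains the proofs, and Section 5 lists what remains open.

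## 2. SHARP LOWER BOUND AND ITS ATTAINABILITY

Let $\beta>1/2$, $1<\gamma\le2$ and $X_j:=j^\beta U_j$. The class $\mathcal F=\mathcal F(\beta,\gamma,A,\kappa)$ consists of all designs with the following two properties.

**(D1)** For every finite set $I$ of indices, $\mathbb E\exp\big(\sum_{j\in I}|X_j/A|^\gamma\big)\le2^{|I|}$.

**(D2)** For every $p$, the conditional law of $(X_1,\dots,X_p)$ given $(X_j)_{j>p}$ has almost surely a positive density $f$ such that $\ln f(x)+\kappa|x|^2/2$ is convex.

The class is closed under mixtures, because mixtures of log-convex functions are log-convex. For the same reason, (D2) holds if $X_j=X_j^\circ+\kappa^{-1/2}G_j$, where $X^\circ$ is arbitrary and the $G_j$ are iid standard normal and independent of $X^\circ$.

For suitable $A$ and $\kappa$, the class therefore contains any centered Gaussian sequence of scores whose covariance is bounded and boundedly invertible. It also contains any uniformly bounded sequence plus independent Gaussian white noise. The design may be multimodal, and it may be much less smooth than $g$.

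Let $\alpha$ be a positive integer. Denote by $\mathcal G(\alpha,M)$ the set of $\alpha$ times continuously Fréchet differentiable functions on $\ell^2$ whose derivatives of orders $0,\dots,\alpha$ have operator norms at most $M$. Define the Sobolev power and the Sobolev class by

$$\mathcal E(g,\mu):=\int\sum_{j_1,\dots,j_\alpha}(\partial_{j_1}\cdots\partial_{j_\alpha}g)^2d\mu,\qquad \mathcal S_\mu:=\{g\in\mathcal G(\alpha,M):\mathcal E(g,\mu)\le Q\}.$$

The only other assumption on the response is $\mathrm{Var}(Y|U)\le M^2$. Suprema over $g$ include all such conditional laws of $Y$. The minimax risks of the statistician and of an oracle who knows the design are

$$R_n:=\inf_{\tilde g}\sup_{\mu\in\mathcal F}\sup_{g\in\mathcal S_\mu}\mathbb E\|\tilde g-g\|^2,\qquad R_n^*:=\sup_{\mu\in\mathcal F}\inf_{\tilde g}\sup_{g\in\mathcal S_\mu}\mathbb E\|\tilde g-g\|^2\le R_n.$$

**Theorem 1.** *Let $\beta>1/2$, $1<\gamma<2$, $A\ge32$, $\kappa\ge2$ and $M^2\ge2Q$. Then*

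$$R_n^*\ge Q\nu^{2\alpha}(\ln n)^{-\alpha}(1+o(1)).$$

*This remains true if the scores are independent, $g$ depends only on $u_1$, and $Y-g(U)$ is independent of $U$ with any fixed admissible law, including the point mass at zero.*

We now construct the estimator, for large $n$ and $\beta>1$. Put

$$T:=\ln n,\quad J:=T^{1/2}/\nu,\quad\varepsilon:=1/\ln T,\quad\omega:=e^{\sqrt{\ln T}},\quad N:=\lceil T/\omega\rceil,\quad\Theta:=e^{T/\omega^2},$$

$$p:=\lfloor(T/\omega)^{\frac1{2\beta+1}}\rfloor,\quad m:=\lceil(T\omega)^{\frac1{2\beta-1}}\rceil,\quad d:=\lceil T^{\ln T}\rceil,\quad K_j:=\omega(T/j)^{\frac1{2\beta}},\quad h_j:=\frac1{j^\beta K_j}.$$

The factor $\omega$ grows faster than every power of $\ln T$ and more slowly than every positive power of $T$.

Frequencies are taken from the lattice $d^{-1}\mathbb Z^d\subset\ell^2$. Within it, define balls and boxes by

$$\mathcal K_r:=\{s:|s|\le r,\ s_j=0\text{ for }j>p\},$$

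$$\mathcal B_a:=\Big\{b:|b_j|\le a/h_j\text{ for }j\le m,\ \sum_{j>m}|b_j|\le a\omega/d\Big\}.$$

For each $\xi\in\Omega:=\mathcal K_{(1-\varepsilon)J}+\mathcal B_2$, fix a decomposition $\xi=s+b$ and set

$$\Psi_\xi(Z):=\sum_{r=0}^{N-1}\frac1{r!}\frac{\partial^r}{\partial z^r}\exp\Big\{i(s+zb)\cdot Z+\frac{\nu^2}2(s+zb)\cdot(s+zb)\Big\}\Big|_{z=0}.\tag{4}$$

For $l=0,1$, let $\hat\varphi_l(\xi)$ be the sample mean of $Y^l\Psi_\xi(Z)$. It estimates $\varphi_l(\xi):=\mathbb E\{Y^le^{i\xi\cdot U}\}$. For a real function $F(u)=\sum_{\xi\in\Omega}\theta_\xi e^{i\xi\cdot u}$, write $\hat{\mathbb E}_lF:=\mathrm{Re}\sum\theta_\xi\hat\varphi_l(\xi)$.

We also need Ingham's [10] probability density

$$k(y)\propto\prod_{l\ge2}\Big(\frac{\sin c_ly}{c_ly}\Big)^2,\qquad c_l\propto\frac1{l\ln^2l},\quad\sum_{l\ge2}c_l=\frac12.$$

Its Fourier transform $\hat k$ is nonnegative and vanishes outside $[-1,1]$. Let $\zeta_1,\zeta_2,\dots$ be iid with density $k$, and put

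$$SF(u):=\mathbb EF\big(u+(h_1\zeta_1,\dots,h_p\zeta_p,0,\dots)\big).$$

Thus $S$ multiplies $\theta_\xi$ by $\prod_{j\le p}\hat k(h_j\xi_j)$.

Let $\mathcal P_r$ be the set of real trigonometric polynomials with frequencies in $\mathcal K_r+\mathcal B_1$ and $\sum|\theta_\xi|\le\Theta$. The estimator is $\hat g:=\hat v+\hat w$, where $(\hat v,\hat w)$ is a measurable minimizer of

$$\hat{\mathcal C}(v,w):=\hat{\mathbb E}_0\big[v^2+2vw+(1+\omega^{-1})S(w^2)\big]-2\hat{\mathbb E}_1[v+w]\tag{5}$$

over the compact set $\mathcal P_{\varepsilon J}\times\mathcal P_{(1-2\varepsilon)J}$. All frequencies in (5) belong to $\Omega$. This would fail with $w^2$ in place of $S(w^2)$.

**Theorem 2.** *Let $\beta>1$ and $1+1/(2\beta-1)<\gamma\le2$. For all fixed $\alpha,M,A,\kappa$, uniformly over $\mu\in\mathcal F$ and $g\in\mathcal G(\alpha,M)$,*

$$\mathbb E\|\hat g-g\|^2\le\big[(1+o(1))\mathcal E(g,\mu)+o(1)\big]\,\nu^{2\alpha}(\ln n)^{-\alpha}.\tag{6}$$

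The estimator does not use $\alpha,Q,M,\gamma,A,\kappa$ or $\mu$. Correcting a criterion for Gaussian errors goes back to Stefanski [17] and Nakamura [15]. Extending an estimated Fourier transform by analyticity, as (4) does in the direction $b$, appears in Meister [13]. The splitting $v+w$ and the replacement of $w^2$ in (5) are what give the exact constant.

## 3. IMPLICATION FOR THE CURSE OF DIMENSIONALITY

The two bounds yield our main result.

**Theorem 3.** *Let $\beta>1$, $1+1/(2\beta-1)<\gamma<2$, $A\ge32$, $\kappa\ge2$ and $M^2\ge2Q$. Then*

$$\lim_{n\to\infty}(\ln n)^\alpha R_n=\lim_{n\to\infty}(\ln n)^\alpha R_n^*=Q\nu^{2\alpha},$$

*and $\hat g$ is asymptotically minimax. The limits do not change if the scores are required to be independent and $g$ is required to be additive, or even to depend only on $u_1$.*

In this range, interactions of all orders, infinitely many covariates and an unknown dependent design cost nothing, even in the constant.

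The theorem also explains the factor $j^{2\alpha\beta}$ in (2). For $g(u)=\sum_jg_j(j^\beta u_j)$ with a fixed number of terms,

$$\nu^{2\alpha}\mathcal E(g,\mu)=\sum_j(\nu j^\beta)^{2\alpha}\,\mathbb E[g_j^{(\alpha)}(X_j)]^2.$$

The summands are the constants in (2), except that we integrate against the design and [5] integrates over an interval. The factor thus converts Sobolev power from the units of the score to the units of the curve. By (6), the leading term of the risk bound depends only on the total power, however it is distributed among components and interactions.

Theorem 2 also covers classical regression with finitely many predictors and an unknown design satisfying (D1) and (D2), for any $\gamma>1$. Choose $\beta$ large, append simulated independent coordinates $j^{-\beta}G_j$, and average $\hat g$ over them.

The next theorem shows that each of the three kinds of restriction on the design is needed.

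**Theorem 4.** *Let $\beta>1/2$, $1<\gamma<2$, $A\ge32$, $\kappa\ge2$ and $Q,M>0$. The following bounds hold for some $c>0$ and all large $n$.*

*(a) $R_n^*\ge c(\ln n)^{-\alpha(2\beta-1)}$, where $c$ does not depend on $Q$ or $\nu$. Hence (3) fails for $\beta<1$, and it fails for $\beta=1$ when $Q\nu^{2\alpha}<c$.*

*(b) If $\gamma<1+1/(8\beta+1)$, then $R_n^*\ge(\ln n)^{-\alpha+c}$.*

*(c) If (D2) is removed from the definition of $\mathcal F$, then $R_n^*\ge(\ln n)^{-\alpha+c}$.*

Part (a) is the familiar sparsity of data in a function space, and its proof follows the packing argument of [14]. Parts (b) and (c) are caused by the measurement errors. Many coordinates each carry an oscillation that the noise hides, and together they split the design into two well-separated populations that the data cannot distinguish. This is a curse of dimensionality in ill-posedness which no change of units removes.

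## 4. PROOFS

Below, $n$ is large and $C,c$ are positive constants depending only on the fixed parameters.

For large $|y|$, at least $c|y|/\ln^2|y|$ factors in the definition of $k$ have $c_l|y|\ge e$. Hence $k(y)\le C\exp(-c|y|/\ln^2(e+|y|))$. Put

$$\Gamma(y):=\exp\big(\min(\omega^{-1/4}|y|,T)\big).$$

Considering $|y|\le T^2$ and $|y|>T^2$ separately, we see that $\ln\Gamma(y)=o(1)|y|/\ln^2(e+|y|)$ uniformly in $y$. Since $\Gamma(y)-1\le\omega^{-1/4}|y|\Gamma(y)$, it follows that

$$k(y)\Gamma(y)\le Ce^{-c|y|/\ln^2(e+|y|)},\qquad\int(1+|y|)k(y)(\Gamma(y)-1)dy\le C\omega^{-1/4}.\tag{7}$$

### Proof of Theorem 1

As in [1, 5], two hypotheses suffice. The design must now have light tails, and we construct it in a form that also serves Theorem 4.

Fix $b>0$ and $\lambda>1$. Put

$$\delta:=1/\gamma-1/2,\qquad\tau^2:=b\nu^2/(b+\nu^2),\qquad J_1:=\lambda T^{1/2}/\tau,\qquad R:=J/\omega.$$

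Let $V$ have a density proportional to $P(v)e^{-v^2/(2b)}$, where $P(v):=k(Rv)+e^{-T/\omega}$.

**Lemma 1.** *(i) If $1\le a\le T^y$ for a fixed $y<\delta$, then $\mathbb E\exp|aV|^\gamma=1+o(1)$.*

*(ii) For $|t|\ge R$ and an independent standard normal $\eta$,*

$$|\mathbb E\{e^{itV}|V+\nu\eta\}|\le Ce^{T/\omega}e^{-\tau^2(|t|-R)^2/2}.$$

*Proof.* (i) Let $v_0:=(4ba^\gamma)^{1/(2-\gamma)}$. Since $\gamma/(2-\gamma)=1/(2\delta)$, we have $v_0\le CT^{1/2-c}$. If $|v|\ge v_0$, then $|av|^\gamma\le v^2/(4b)$. Otherwise $|av|^\gamma\le|v|v_0/(4b)$. Thus, for all $v$,

$$|av|^\gamma-v^2/(4b)\le\min\big(\omega^{-1/4}R|v|,\ T/(2\omega)\big).$$

By (7),

$$\int P(v)e^{|av|^\gamma-v^2/(2b)}dv\le R^{-1}\int k\Gamma+Ce^{-T/(2\omega)}=(1+o(1))/R.$$

The normalizing integral is at least $R^{-1}\int k(x)e^{-x^2/(2bR^2)}dx=(1-o(1))/R$.

(ii) For $G\sim\mathcal N(0,b)$, the conditional expectation at $z$ equals

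$$\frac{\mathbb E\{e^{itG}P(G)|G+\nu\eta=z\}}{\mathbb E\{P(G)|G+\nu\eta=z\}}.$$

The denominator is at least $e^{-T/\omega}$. The function $P$ is the Fourier transform of a positive measure on $[-R,R]$ of mass $P(0)\le C$. The conditional law of $G$ is normal with variance $\tau^2$, which gives the bound on the numerator. ∎

Let $I$ be a set of at most $T$ indices. Let $\mu_0$ be the law of

$$U_j=j^{-\beta}G_j+V_j\mathbf 1\{j\in I\},$$

where all variables are independent, the $G_j$ are standard normal, and the $V_j$ are copies of $V$. This design satisfies (D2) with $\kappa=1$.

Use $|x+y|^\gamma\le(|2x|^\gamma+|2y|^\gamma)/2$ and $|x|^\gamma\le1/4+x^2$. If $\max_Ij^\beta\le T^y$ with $y<\delta$, then Lemma 1(i) gives, under $\mu_0$,

$$\mathbb E\exp|X_j/A|^\gamma\le(1+o(1))\,\mathbb Ee^{1/8+G_j^2/8}\le1.32.\tag{8}$$

Define the phases $\Phi:=(J_1U_j\bmod2\pi)_{j\in I}$. Write $\Phi+\pi$ for the result of adding $\pi$ to every phase.

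**Lemma 2.** *Under $\mu_0$, the density of each $\Phi_j$ is within a factor $1+O(n^{-1/2})$ of the uniform density. Suppose that $d\mu=\rho(\Phi)d\mu_0$ is a probability measure and $g=g^\circ(\Phi)$ is bounded, where $\rho(\phi+\pi)=\rho(\phi)$ and $g^\circ(\phi+\pi)=-g^\circ(\phi)$. Let $Y=\pm g(U)+Y_0$, with $Y_0$ independent of $(U,\eta)$. Then every estimator satisfies*

$$\max_\pm\mathbb E_\pm\|\tilde g\mp g\|^2\ge(1-o(1))\|g\|^2.$$

*Proof.* Under $\mu_0$, condition additionally on $G_j$ and apply Lemma 1(ii). Since $\lambda>1$ and $R=o(J_1)$,

$$\sum_{l\ne0}|\mathbb E\{e^{il\Phi_j}|Z_j\}|\le Ce^{T/\omega}\sum_{l\ge1}e^{-\tau^2(lJ_1-R)^2/2}\le n^{-1/2-c}.$$

This proves the first claim. By independence, the conditional density of $\Phi$ given $Z$ is within a factor $1+O(Tn^{-1/2-c})$ of the uniform density.

The factor $\rho$ is invariant under the shift by $\pi$. Therefore, under $\mu$, the laws of $(Z,\Phi)$ and $(Z,\Phi+\pi)$ have likelihood ratio $1+O(Tn^{-1/2-c})$. Their $\chi^2$-divergence is $o(1/n)$.

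The observations under the two hypotheses are $(Z,g^\circ(\Phi)+Y_0)$ and $(Z,g^\circ(\Phi+\pi)+Y_0)$. Hence the total variation distance between the two samples tends to zero. It remains to use $\|\tilde g-g\|^2+\|\tilde g+g\|^2\ge2\|g\|^2$. ∎

Take $I=\{1\}$ and $\mu=\mu_0$, which belongs to $\mathcal F$ by (8). For $Q'<Q$, let

$$g(u):=(2Q')^{1/2}J_1^{-\alpha}\cos(J_1u_1).$$

Then $g\in\mathcal G(\alpha,M)$ and $\mathcal E(g,\mu)\to Q'$, so $\pm g\in\mathcal S_\mu$. Also $\|g\|^2=(1+o(1))Q'J_1^{-2\alpha}$. Lemma 2 gives $\liminf T^\alpha R_n^*\ge Q'(\tau/\lambda)^{2\alpha}$. Letting $b\to\infty$, $\lambda\to1$ and $Q'\to Q$ completes the proof. ∎

### Proof of Theorem 2

Let $\gamma':=\gamma/(\gamma-1)$. The assumption on $\gamma$ says that $\gamma'<2\beta$. Since $\beta>1$, we have $m\le T^{1-c}$, and therefore

$$\sum_{j\le m}K_j^{\gamma'}\le C\omega^{\gamma'}T(m/T)^{1-\gamma'/(2\beta)}\le T^{1-c}.\tag{9}$$

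Since $p/T\le p^{-2\beta}$,

$$\sum_{j\le p}K_j^{-2}\le\omega^{-2}p(p/T)^{1/\beta}\le\frac1{\omega^2p}.\tag{10}$$

Finally,

$$\sum_{j>p}h_j^2\le C\omega^{-2}T^{-1/\beta}p^{-(2\beta+1)(\beta-1)/\beta}\le\frac C{\omega T},\qquad\sum_{j>m}j^{-2\beta}\le\frac C{\omega T}.\tag{11}$$

Counting lattice points gives

$$|\mathcal K_J|\le e^{Cp\ln^2T},\qquad|\Omega|\le e^{Cm\ln^2T}(2d+1)^{2\omega}\le e^{T^{1-c}}.\tag{12}$$

A quantity is called *negligible* if it is $O(T^{-a})$ for every $a$, uniformly over the classes. We write $u=(u',u'')$, where $u'$ consists of the first $p$ coordinates.

The first two lemmas reduce the theorem to an approximation problem.

**Lemma 3.** *For $\xi\in\Omega$ and $l=0,1$, we have $\mathbb E|\hat\varphi_l(\xi)-\varphi_l(\xi)|\le2e^{-N}$.*

*Proof.* Given $(U,Y)$, the exponential in (4) has mean $e^{i(s+zb)\cdot U}$. Differentiating under the Gaussian integral,

$$\mathbb E\{\Psi_\xi(Z)|U,Y\}=e^{is\cdot U}\sum_{r<N}\frac{(ib\cdot U)^r}{r!}.$$

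The bias is thus at most $C\,\mathbb E|b\cdot U|^N/N!\le C3^{-N}\mathbb Ee^{3|b\cdot U|}$.

For $j\le m$, Young's inequality gives

$$6|b_jU_j|\le12K_j|X_j|\le|X_j/A|^\gamma+(12AK_j)^{\gamma'}.$$

Since $\sum_{j>m}|b_j|\le1$, convexity gives $\mathbb E\exp(6\sum_{j>m}|b_jU_j|)\le\sup_j\mathbb Ee^{6|X_j|}\le C$. By Cauchy–Schwarz, (D1) and (9), we get $\mathbb Ee^{3|b\cdot U|}\le\exp(T^{1-c})$. Hence the bias is at most $e^{-N}$.

For the variance, put $r_0:=1+|b\cdot Z|+\nu^2(|s||b|+|b|^2)$. Cauchy's estimate on the circle $|z|=1/r_0$ gives

$$|\Psi_\xi(Z)|\le eNr_0^Ne^{\nu^2|s|^2/2}.$$

We have $\sum|b_j|\le T^C$ and $(\mathbb EZ_j^{2N})^{1/(2N)}\le CN$, so $\mathbb Er_0^{2N}\le T^{CN}$. Also $\nu^2|s|^2\le(1-\varepsilon)T$ and $\mathbb E\{Y^2|U,Z\}\le2M^2$. The variance of $\hat\varphi_l(\xi)$ is therefore at most $\exp(-\varepsilon T+CN\ln T)\le e^{-2N}$. ∎

**Lemma 4.** *Put $\Delta(w):=(1+\omega^{-1})\int S(w^2)d\mu-\|w\|^2$. For all nonrandom $v\in\mathcal P_{\varepsilon J}$ and $w\in\mathcal P_{(1-2\varepsilon)J}$,*

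$$\mathbb E\|\hat g-g\|^2\le\|g-v-w\|^2+\Delta(w)+e^{-N/2}.$$

*Proof.* Let $f$ be a conditional density from (D2). At every $x$ there is a vector $a(x)$, equal to $\nabla\ln f(x)$ almost everywhere, such that

$$f(x+y)\ge f(x)\exp\big(a(x)\cdot y-\kappa|y|^2/2\big)\quad\text{for all }y.\tag{13}$$

In the coordinates $X_j$, the operator $S$ averages over the centered shift $y=(\zeta_j/K_j)_{j\le p}$. Jensen's inequality and (10) give

$$\mathbb Ef(x-y)\ge e^{-C/\omega^2}f(x)\ge(1+\omega^{-1})^{-1}f(x).$$

It follows that $\Delta(w)\ge0$ for every $w$ in the sieve.

Let $\mathcal C$ be the criterion (5) with $\varphi_l$ in place of $\hat\varphi_l$. Then

$$\mathcal C(v,w)+\|g\|^2=\|g-v-w\|^2+\Delta(w).$$

Since $\Delta(\hat w)\ge0$ and $(\hat v,\hat w)$ minimizes $\hat{\mathcal C}$,

$$\|\hat g-g\|^2\le\|g-v-w\|^2+\Delta(w)+2\sup|\hat{\mathcal C}-\mathcal C|.$$

The polynomials in (5) have coefficients of total modulus at most $C\Theta^2$. By Lemma 3 and (12), the last term has expectation at most $C\Theta^2|\Omega|e^{-N}\le e^{-N/2}$. ∎

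We turn to approximation in the first $p$ coordinates. Let $\mathbb T:=[-\pi d,\pi d]^p$, regarded as a torus. Let $\chi$ be the convolution of the indicator of $[-1+\varepsilon/2,1-\varepsilon/2]$ with the probability density proportional to $\hat k(2s/\varepsilon)$. Then $\chi$ is even, takes values in $[0,1]$, equals one on $[-1+\varepsilon,1-\varepsilon]$, and vanishes outside $[-1,1]$. Moreover,

$$\chi(s)=\int\check\chi(t)e^{its}dt,\qquad|\check\chi(t)|\le Ck(\varepsilon t/2).\tag{14}$$

Let $\Pi_r$ be the Fourier multiplier $\chi(|\xi|/r)$ on $\mathbb T$.

The next lemma is the weighted Jackson inequality. Its proof represents a multiplier through a wave group, an idea taken from Cheeger, Gromov and Taylor [2].

**Lemma 5.** *Let $W>0$ on $\mathbb T$. Suppose that $\ln W$ has oscillation at most $T$ and Lipschitz constant at most $J\omega^{-1/3}$. Uniformly in such $W$ and in $r\in[\varepsilon J,J]$, the norm of $\Pi_r$ on $L^2(W)$ is at most 2, and*

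$$\|(1-\Pi_r)^\alpha F\|_{L^2(W)}\le(1+o(1))\,r^{-\alpha}\|\nabla^\alpha F\|_{L^2(W)},\qquad F\in C^\alpha(\mathbb T).$$

*Here $|\nabla^\alpha F|^2:=\sum_{j_1,\dots,j_\alpha\le p}(\partial_{j_1}\cdots\partial_{j_\alpha}F)^2$.*

*Proof.* On the unweighted space $L^2(\mathbb T;\mathbb C\times\mathbb C^p)$, consider the self-adjoint operator

$$\mathcal A(F_0,F_1):=(-\operatorname{div}F_1,\nabla F_0).$$

On pairs $(F,0)$, its square acts as the multiplier $|\xi|^2$. Put $\chi_1(s):=(1-\chi(s))/s$, so that $|\chi_1|\le1/(1-\varepsilon)$. Since $\chi$ is even,

$$(\Pi_rF,0)=\chi(\mathcal A/r)(F,0),\qquad(F-\Pi_rF,0)=r^{-1}\chi_1(\mathcal A/r)(0,\nabla F).\tag{15}$$

Let $\psi:=(\ln W)/2$. Multiplication by $e^{\pm\psi}$ preserves the domain of $\mathcal A$, and

$$(e^\psi\mathcal Ae^{-\psi}-\mathcal A)(F_0,F_1)=(\nabla\psi\cdot F_1,-F_0\nabla\psi).$$

This perturbation has norm at most $\sup|\nabla\psi|$ in every dimension. The series for a bounded perturbation of a unitary group shows that

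$$\big\|e^\psi e^{it\mathcal A/r}e^{-\psi}-e^{it\mathcal A/r}\big\|_{\rm op}\le\exp(|t|\sup|\nabla\psi|/r)-1.$$

The left side is also at most $e^{T/2}+1$, by the bound on the oscillation. Hence it is at most $\Gamma(\varepsilon t/2)-1$.

By (14) and $\chi(0)=1$, we have $\chi_1(s)=-i\int\check\chi(t)\int_0^te^{it's}dt'dt$. Conjugation by $e^\psi$ therefore changes each of $\chi(\mathcal A/r)$ and $\chi_1(\mathcal A/r)$ by an operator of norm at most

$$C\int(1+|t|)k(\varepsilon t/2)\big(\Gamma(\varepsilon t/2)-1\big)dt\le C\varepsilon^{-2}\omega^{-1/4}=o(1),$$

where (7) was used. Thus both operators have norm at most $1+o(1)$ on $L^2(W)$.

Now (15) proves the lemma for $\alpha=1$. The general case follows by induction, because $\Pi_r$ commutes with partial derivatives. ∎

The conditional density of $U'$ need not satisfy the assumptions of Lemma 5, but a small modification of it does. Put $|u'|_*:=(\sum_{j\le p}j^{2\beta}u_j^2)^{1/2}$ and $\Lambda:=p\ln^3T$.

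**Lemma 6.** *Let $f(u'|u'')$ be the conditional density of $U'$. There is a weight $W(u'|u'')$ on the torus $\mathbb T$ such that $|\ln W|\le\Lambda$, the function $\ln W$ is $C\Lambda^{1/2}$-Lipschitz in $u'$ with respect to $|\cdot|_*$, and*

$$\mathbb E\int_{\mathbb R^p}\big|W(u'|U'')\mathbf 1_{\mathbb T}(u')-f(u'|U'')\big|du'\le e^{-\Lambda/2}.$$

*Proof.* Integrating (13) in $y$ bounds the density of the scores by $(\kappa/2\pi)^{p/2}e^{-|a(x)|^2/(2\kappa)}$. For normal mixtures this inequality is used in [11]. After rescaling,

$$f(u'|u'')\le e^{\Lambda-|a(x)|^2/(2\kappa)},\qquad x=(j^\beta u_j)_{j\le p}.$$

Hence $f\le e^\Lambda$, and $|a(x)|^2\le4\kappa\Lambda$ wherever $f\ge e^{-\Lambda}$. Since $\ln f$ is locally Lipschitz, $\max(\ln f,-\Lambda)$ is $2(\kappa\Lambda)^{1/2}$-Lipschitz for $|\cdot|_*$.

Define

$$\ln W:=\max\big\{-\Lambda,\ \ln f-\operatorname{dist}(u',[-d,d]^p)\big\}.$$

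It has the required Lipschitz bound. It equals $-\Lambda$ near the boundary of $\mathbb T$, so the bound persists after periodic extension.

On $[-d,d]^p$ we have $|W-f|\le e^{-\Lambda}$. Elsewhere $|W\mathbf 1_{\mathbb T}-f|\le f+e^{-\Lambda}\mathbf 1_{\mathbb T}$. By (D1), the expected integral is at most $(2\pi d)^pe^{-\Lambda}+2pe^{-d/A}\le e^{-\Lambda/2}$. ∎

The Euclidean Lipschitz constant of $\ln W$ is at most

$$C\Lambda^{1/2}p^\beta\le C(T/\omega)^{1/2}\ln^{3/2}T\le J\omega^{-1/3},$$

and $2\Lambda\le T$. Thus Lemma 5 applies for almost every $u''$. Its conclusions then hold for the norm

$$\|F\|_W^2:=\mathbb E\int_{\mathbb T}|F(u',U'')|^2W(u'|U'')du'.$$

Lemma 6 also shows that

$$\|F\|_W^2-\|F\|^2\text{ is negligible if }F\text{ is periodic in }u'\text{ and }|F|\le e^{Cp\ln^2T}.\tag{16}$$

The remaining coordinates are handled without (D2).

**Lemma 7.** *There are functions $g_0,g_1$, both $2\pi d$-periodic in $u'$, with the following properties.*

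*(i) $g_0\in\mathcal G(\alpha,C)$, and $g_0=g$ on $\{\max_{j\le m}|u_j|<d\}$.*

*(ii) $g_1$ is a continuous periodic function of $u_1,\dots,u_d$, bounded by $Cd^{2\alpha}$. Each of its frequencies $\xi$ satisfies $(0,\xi'')\in\mathcal B_1$.*

*(iii) $\mathbb E\sup_{u'}|g_1-g_0|^2(u',U'')\le C(\omega T)^{-\alpha}$.*

*Proof.* Fix a smooth $2\pi$-periodic function $P_0$ with $P_0(y)=y$ on $[-1,1]$. Obtain $g_0$ from $g$ by replacing $u_j$ with $dP_0(u_j/d)$ for $j\le m$. This substitution acts coordinatewise, so its derivatives of orders $1,\dots,\alpha$ have operator norms at most $C$. This gives (i).

Let $\zeta''$ have coordinates $h_j\zeta_j$ for $p<j\le m$, and zeros elsewhere. Apply the classical Jackson construction [16]:

$$\bar g(u):=\sum_{l=1}^\alpha(-1)^{l+1}\binom\alpha l\mathbb Eg_0(u+l\zeta'').$$

Then $\bar g\in\mathcal G(\alpha,C)$. Up to sign, $g_0-\bar g$ is an averaged difference of order $\alpha$. By (11),

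$$|g_0-\bar g|\le C\,\mathbb E|\zeta''|^\alpha\le C(\omega T)^{-\alpha/2}.$$

The frequencies of $\bar g$ and its derivatives satisfy $|\xi_j|\le1/h_j$ for $p<j\le m$.

Let $\sigma$ have coordinates $d\sin(u_j/d)$ for $m<j\le d$, and zeros elsewhere. Define

$$g_1(u):=\sum_{l<\alpha}\frac1{l!}D^l\bar g(u_1,\dots,u_m,0,\dots)[\sigma,\dots,\sigma].$$

Property (ii) follows from $|\sigma|\le d^{3/2}$ and $\alpha-1\le\omega$. Taylor's formula and the Lipschitz property of $\bar g$ give

$$|g_1-\bar g|\le C\big(|u_{>m}|^\alpha+d^{-2}|u_{>m}|^3+|u_{>d}|\big),$$

where $u_{>m}:=(u_j)_{j>m}$. By Minkowski's inequality, (D1) and (11), $\mathbb E|U_{>m}|^{2l}\le C_l(\omega T)^{-l}$ for every integer $l\ge1$. The quantities $d^{-2}$ and $\mathbb E|U_{>d}|^2$ are negligible. This proves (iii). ∎

We can now choose the comparison pair in Lemma 4. Let $H_r:=1-(1-\Pi_r)^\alpha$ act on $u'$, and put

$$v:=H_{\varepsilon J}g_1,\qquad w:=H_{(1-2\varepsilon)J}g_1-v.$$

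The multiplier of $H_r$ lies in $[0,1]$ and vanishes for $|\xi'|>r$. By Lemma 7(ii) and (12), we have $v\in\mathcal P_{\varepsilon J}$ and $w\in\mathcal P_{(1-2\varepsilon)J}$. For fixed $u''$, each has at most $|\mathcal K_J|$ Fourier terms in $u'$, with coefficients bounded by $Cd^{2\alpha}$. So $|v|+|w|\le e^{Cp\ln^2T}$, and (16) is available.

Write $\mathcal E:=\mathcal E(g,\mu)$. The event $\max_{j\le m}|U_j|\ge d$ has negligible probability. Hence $\|g-g_0\|$ is negligible. Since $|\nabla^\alpha g_0|\le Cp^{\alpha/2}$, we also get $\|\nabla^\alpha g_0\|_W^2\le\mathcal E+o(1)$.

Next,

$$g_0-H_rg_1=(1-\Pi_r)^\alpha g_0+H_r(g_0-g_1).$$

Use Lemma 5, Lemma 7(iii) and $\int_{\mathbb T}W\le2$. For $r\in[\varepsilon J,J]$ they give

$$\|g_0-H_rg_1\|_W\le\big[(1+o(1))\mathcal E^{1/2}+o(1)\big]r^{-\alpha}.$$

Taking $r=(1-2\varepsilon)J$ and $r=\varepsilon J$, and using (16), we obtain

$$\|g-v-w\|^2\le[(1+o(1))\mathcal E+o(1)]J^{-2\alpha},\qquad\|w\|_W^2\le C(1+\mathcal E)(\varepsilon J)^{-2\alpha}.\tag{17}$$

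It remains to bound $\Delta(w)$. By (10), the shift in $S$ has $|\cdot|_*$-norm at most $\max_{j\le p}|\zeta_j|/(\omega p^{1/2})$. By Lemma 6, it multiplies $W$ by at most $\Gamma(\max_{j\le p}|\zeta_j|)$. By (7),

$$\mathbb E\,\Gamma\big(\max_{j\le p}|\zeta_j|\big)\le\Gamma(\ln^2T)+p\int_{|y|>\ln^2T}k\Gamma\le1+\omega^{-1/5}.$$

A change of variables on the torus now gives $\|(S(w^2))^{1/2}\|_W^2\le(1+\omega^{-1/5})\|w\|_W^2$. By (16), $\Delta(w)$ is at most $C\omega^{-1/5}\|w\|_W^2$ plus a negligible term. Since $\varepsilon^{-2\alpha}\omega^{-1/5}\to0$, (17) yields

$$\Delta(w)=o(1)(1+\mathcal E)J^{-2\alpha}.$$

Together with (17) and Lemma 4, this proves (6). ∎

### Proof of Theorem 3

Theorem 2 bounds $R_n$ from above, Theorem 1 bounds $R_n^*$ from below, and $R_n^*\le R_n$. The lower bound holds in each of the stated subclasses. ∎

### Proof of Theorem 4

In all three parts, $I:=\{q+1,\dots,2q\}$.

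*Part (a).* Let $q:=\lceil24T\rceil$. By the Varshamov–Gilbert bound [18, Lemma 2.9], there is a set $\mathcal V\subset\{-1,1\}^q$ with $|\mathcal V|\ge2^{q/8}\ge n^2$ and pairwise Hamming distances at least $q/8$.

Let $X_I=9v+G_I$, with $v$ uniform on $\mathcal V$, and let $X_j=G_j$ outside $I$. Given $v$, the calculation in (8) gives $\mathbb E\exp|X_j/A|^\gamma\le1.32e^{9/32}<2$. Hence this design belongs to $\mathcal F$.

The balls of radius $3q^{1/2}$ around the points $9v$ are disjoint. Fix a smooth function $\chi_2$ equal to one on $[0,5]$ and to zero on $[9,\infty)$. For signs $\theta_v$, put

$$g(u):=a_n\sum_{v\in\mathcal V}\theta_v\,\chi_2(|x-9v|^2/q),\qquad x=(j^\beta u_j)_{j\in I}.$$

Its derivative of order $l$ has norm at most $Ca_nq^{l(\beta-1/2)}$. Thus $g\in\mathcal G(\alpha,M)$ for $a_n=c_0q^{-\alpha(\beta-1/2)}$, where $c_0$ depends only on $\alpha,\beta,M$.

Outside an event of probability $e^{-cq}$ we have $|G_I|^2\le4q$. Then $g$ equals $a_n\theta_v$ in a neighborhood of $U$. Consequently $\mathcal E(g,\mu)\le q^\alpha M^2e^{-cq}\to0$.

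Make the signs independent and uniform. Even if the latent predictors are revealed, at most $n$ balls contain a sample point. The signs of the other balls are independent of the data. The Bayes risk is therefore at least $a_n^2(1-1/n)(1-e^{-cq})$, which proves (a).

*Parts (b) and (c).* Use the construction in the proof of Theorem 1 with $b=\nu^2$, $\lambda=2$ and $q=\lceil T^y\rceil$.

For (c), take $0<y<\delta/\beta$ and $\theta:=1/4$. For (b), take

$$\frac2{4\beta+1}<y<\frac\delta\beta,\qquad\theta:=\frac{q^{2\beta}}{4J_1^2}.$$

This interval is nonempty exactly when $\gamma<1+1/(8\beta+1)$. In both cases $q\le T$, $\theta\le1/4$ and $q\theta^2\ge T^c$.

Let $d\mu=\rho(\Phi)d\mu_0$, where

$$\rho(\phi)\propto\prod_{j\in I}(1+\theta\cos\phi_j)+\prod_{j\in I}(1-\theta\cos\phi_j).$$

This is a mixture of two product laws $\mu_\pm$. By Lemma 2, the normalizing constant of each factor is $1+O(n^{-1/2})$. By (8) and $1.32\cdot5/4<2$, both laws satisfy (D1).

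In case (b), the second derivative of $\ln(1\pm\theta\cos(J_1j^{-\beta}x))$ is at least $-4\theta J_1^2q^{-2\beta}=-1$ for $j\in I$. So both laws, and their mixture, also satisfy (D2) with $\kappa=2$.

Fix a smooth odd function $\chi_3$ equal to one on $[1/5,\infty)$. Put

$$s(u):=\frac1{q\theta}\sum_{j\in I}\cos(J_1u_j),\qquad g(u):=a_n\chi_3(s(u)),\qquad a_n:=c_0q^{1/2}\theta J_1^{-\alpha}.$$

For $l\ge1$, the derivative of $s$ of order $l$ has norm at most $J_1^l/(q^{1/2}\theta)$. Since $q^{1/2}\theta\ge1$ and $a_n\to0$, the chain rule gives $g\in\mathcal G(\alpha,M)$ for a small constant $c_0$.

Under $\mu_\pm$, the variables $\cos\Phi_j$ are independent, with means $\pm\theta/2+O(n^{-1/2})$. Hoeffding's inequality gives $\mu(|s|\le1/4)\le e^{-cq\theta^2}$. Consequently,

$$\mathcal E(g,\mu)\le q^\alpha M^2e^{-cq\theta^2}\to0,\qquad\|g\|^2\ge a_n^2/2.$$

Thus $\pm g\in\mathcal S_\mu$. Adding $\pi$ to all phases preserves $\rho$ and changes the sign of $g$. Lemma 2 gives $R_n^*\ge cq\theta^2T^{-\alpha}$, which proves (b) and (c). ∎

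## 5. CONCLUSIONS

For regular, light-tailed designs with $\beta>1$ and functionals with bounded derivatives, the univariate constant of [5] is the sharp constant of fully nonparametric functional regression. It is attained without additivity, independence of scores, or knowledge of the design or of the smoothness of the functional. Rough curves, nearly exponential tails or irregular designs each make the rate slower.

Three questions are not settled here.

1. The critical tail exponent is not determined. The range $1+1/(8\beta+1)\le\gamma\le1+1/(2\beta-1)$ is covered by neither Theorem 3 nor Theorem 4(b).
2. For $\gamma=2$, and in particular for Gaussian curves, the upper bound (6) holds, but we do not claim that its constant is the smallest possible.
3. The results are asymptotic. Criterion (5) is a possibly nonconvex quadratic in $n^{o(1)}$ variables, and our bounds on the remainders decrease slowly. A practical estimator with the same guarantee remains to be found.

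## REFERENCES

1. C. Butucea and A. Tsybakov, "Sharp optimality in density deconvolution with dominating bias, I, II," *Theory Probab. Appl.* **52**, 24–39, 237–249 (2008).
2. J. Cheeger, M. Gromov, and M. Taylor, "Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds," *J. Differential Geom.* **17**, 15–53 (1982).
3. F. Comte and M.-L. Taupin, "Nonparametric estimation of the regression function in an errors-in-variables model," arXiv:math/0511111.
4. A. Delaigle and A. Meister, "Nonparametric density estimation for intentionally corrupted functional data," arXiv:1912.07879.
5. S. Efromovich, "Sharp lower bound for regression with measurement errors and its implication for ill-posedness of functional regression," *Math. Methods Statist.* **32** (2023), DOI 10.3103/S1066530723030031.
6. J. Fan and E. Masry, "Multivariate regression estimation with errors-in-variables: Asymptotic normality for mixing processes," *J. Multiv. Anal.* **43**, 237–271 (1992).
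7. J. Fan and Y. Truong, "Nonparametric regression with errors in variables," *Ann. Statist.* **21**, 1900–1925 (1993).
8. P. Guha Niyogi and P. Dey, "Nonparametric regression with measurement error in Banach spaces," arXiv:2609.14844 (2026).
9. K. Han and B. U. Park, "Smooth backfitting for errors-in-variables additive models," *Ann. Statist.* **46**, 2216–2250 (2018).
10. A. E. Ingham, "A note on Fourier transforms," *J. London Math. Soc.* **9**, 29–32 (1934).
11. W. Jiang and C.-H. Zhang, "General maximum likelihood empirical Bayes estimation of normal means," *Ann. Statist.* **37**, 1647–1684 (2009).
12. A. Mas, "Lower bound in regression for functional data by representation of small ball probabilities," *Electron. J. Statist.* **6**, 1745–1778 (2012).
13. A. Meister, "Deconvolving compactly supported densities," *Math. Methods Statist.* **16**, 63–76 (2007).
14. A. Meister, "Optimal classification and nonparametric regression for functional data," *Bernoulli* **22**, 1729–1744 (2016).
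15. T. Nakamura, "Corrected score function for errors-in-variables models: Methodology and application to generalized linear models," *Biometrika* **77**, 127–137 (1990).
16. S. M. Nikolskii, *Approximation of Functions of Several Variables and Imbedding Theorems* (Springer, Berlin, 1975).
17. L. Stefanski, "Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models," *Commun. Statist. Theory Methods* **18**, 4335–4358 (1989).
18. A. Tsybakov, *Introduction to Nonparametric Estimation* (Springer, New York, 2009).
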